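# Second-Order Bounds for the Posterior Truncation Error in Channelized Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian inference of a channelized permeability field from cumulative water production, for Darcy flow with linear transport in a square. Facies and interfaces are described by truncated Karhunen–Loève (K-L) expansions. Mondal and Wei bounded the resulting error in posterior expectations by the square root of the eigenvalue tail. For Lipschitz quantities of interest, we replace the exponent 1/2 by any number below 1, with the interface eigenvalues weighted by the squared $H^{1/2}$ norms of their modes. For square integrable quantities and $C^3$ fields, we replace the whole tail by the largest omitted eigenvalue. We assume $C^2$ Gaussian fields, interfaces that stay in disjoint bands and meet the inlet and outlet at right angles, and a Matérn-type nondegeneracy within facies. Neither stationarity nor any hypothesis on the solution is needed. For a single facies, the exponent 1 holds without nondegeneracy and is optimal.

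**Keywords:** Bayesian inverse problem; Karhunen–Loève expansion; truncation error; random interface; time of flight

## 1. Introduction

In a fluvial reservoir, most of the fluid travels through sand channels. Production therefore depends both on the position of the channels and on the permeability inside them, and neither is observed directly. A Bayesian analysis models them by random fields and conditions on production data. To make sampling affordable, only the leading K-L modes are kept, and one needs to know how much this changes the posterior.

Mondal and Wei [1, Theorem 2] compared the full posterior $\pi$ with the truncated posterior $\tilde\pi$. For square integrable $f$, their bound is

$$|E_\pi f-E_{\tilde\pi}f|\le C\big(\tau_\theta^{1/2}+\tau_\alpha^{1/2}\big),\tag{1}$$

where $\tau_\theta$ and $\tau_\alpha$ are the sums of the omitted facies and interface eigenvalues. They assume stationary fields, a smooth saturation, and bounded permeability, velocity and pressure gradient. First-order estimates for pressure data appear in [2], and well-posedness for geometric priors in [3].

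Better rates are known when the response depends smoothly on the parameters. The omitted modes have mean zero, so the linear term of a Taylor expansion cancels and the rate doubles. For log-normal elliptic equations this is due to Charrier [4] and Charrier and Debussche [5]. Guth and Kaarnioja gave a general version under bounds on higher parametric derivatives [6], and examples of its sharpness [7]. Posteriors for smooth parametric equations and domain deformations are treated in [8,9]. We take the cancellation from this literature. Our estimate of the linear term is related to the gradient bounds of Zahm et al. [10].

The derivative bounds behind these results are not available for transport through a discontinuous medium. The time of flight jumps across a streamline that runs along an interface, and it is large where the flow nearly stagnates. We deal with this in three steps. First, we bound the velocity from below by a quantity with finite negative moments of all orders. Next, we linearize the likelihood, with a remainder that measures how often two interface points lie on nearby streamlines. Finally, we show that the prior makes such coincidences rare.

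Under assumptions (A1)–(A3) below, this gives (1) together with the two improvements stated in the abstract. These assumptions concern only the prior. They remove the hypotheses of [1] on the solution, but restrict the channel geometry and the covariances in ways that [1] does not.

Section 2 describes the model, and Section 3 contains the error bounds. Section 4 derives rates and examples. The analytic estimates are proved in Appendix A.

## 2. Flow Model, Parameterization, and the Bayesian Inverse Problem

### 2.1. Forward Model

We use the model for which the estimates in [1, Appendix A] are derived. On $\Omega=(0,1)^2$,

$$\nabla\cdot(k\nabla p)=0,\qquad v=-k\nabla p,\qquad S_t+v\cdot\nabla S=0.$$

Here $p=S=1$ on $x=0$, $p=0$ on $x=1$, there is no flow through $y=0,1$, and $S=0$ initially. The response is the cumulative water production

$$F(t)=\int_0^t\!\int_0^1 v_1(1,y)\,S(1,y,t')\,dy\,dt'.$$

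Let $Q$ be the total flow rate. The normalized stream function $\Psi$ is defined by $v=Q(\Psi_y,-\Psi_x)$, with $\Psi=0$ on $y=0$ and $\Psi=1$ on $y=1$. It solves $\nabla\cdot(k^{-1}\nabla\Psi)=0$, with Neumann conditions on $x=0,1$.

### 2.2. Parameterization of Facies and Interfaces

There are $s\ge1$ facies, and $k=e^{Y_i}$ where $w_{i-1}(x)<y<w_i(x)$. Here $w_0=0$, $w_s=1$, and $w_i=\chi_i(W_i)$ for $0<i<s$. The field $W_i$ is the vertical pseudo-velocity that displaces the $i$th interface.

- **(A1)** The $Y_i$ and $W_i$ are independent Gaussian random elements of $C^2(\bar\Omega)$ and $C^2[0,1]$, respectively, and $W_i'(0)=W_i'(1)=0$.
- **(A2)** The $\chi_i$ are nondecreasing and have three bounded continuous derivatives. Their ranges lie in disjoint closed subintervals of $(0,1)$, in increasing order.
- **(A3)** If $s\ge2$, then for some integer $m$ the space $C^m(\bar\Omega)$ embeds continuously in the Cameron–Martin space of each $Y_i$.

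Assumption (A2) keeps the interfaces apart; $\chi_i$ may be a translation except near the edges of its band. Matérn fields $Y_i$ of smoothness $\nu_0>2$ satisfy (A1) and (A3), their Cameron–Martin space being $H^{\nu_0+1}(\Omega)$. Squared exponential covariances for the $Y_i$ are covered only when $s=1$.

We write the K-L expansions, with $L^2$-orthonormal modes and decreasing eigenvalues, as

$$Y_i=EY_i+\sum_j\sqrt{\lambda^{(\theta)}_{ij}}\,\theta_{ij}\psi_{ij},\qquad W_i=EW_i+\sum_j\sqrt{\lambda^{(\alpha)}_{ij}}\,\alpha_{ij}\phi_{ij}.$$

Keeping $M_i$ and $\tilde M_i$ terms gives $\tilde Y_i$ and $\tilde W_i$. Let $\lambda_*$ be the largest omitted eigenvalue, and put

$$\tau=\sum_i\sum_{j>M_i}\lambda^{(\theta)}_{ij}+\sum_i\sum_{j>\tilde M_i}\lambda^{(\alpha)}_{ij}\|\phi_{ij}\|_{H^{1/2}}^2.$$

For interface functions, $\|h\|_{H^r}^2=\sum_{n\ge0}(1+n)^{2r}\hat h_n^2$, where the $\hat h_n$ are the orthonormal cosine coefficients. If $E\|W_i\|_{H^r}^2<\infty$ for all $i$ and some $r>1/2$, interpolation gives

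$$\tau_\theta+\tau_\alpha\le\tau\le\tau_\theta+C\tau_\alpha^{1-1/(2r)}.\tag{2}$$

By (A1), $r=2$ is always allowed.

### 2.3. The Bayesian Inverse Problem

Fix data $F_{obs}\in L^\infty(0,T)$. The likelihood of a configuration $\omega=(Y,W)$ is

$$G(\omega)=e^{-\Phi(\omega)},\qquad \Phi(\omega)=\sigma_f^{-2}\int_0^T|F(t)-F_{obs}(t)|^2dt.$$

Let $\pi_0$ be the standard Gaussian law of $(\theta,\alpha)$, and let $\tilde G=G(\tilde Y,\tilde W)$. As in [1], the posteriors are $\pi\propto G\pi_0$ and $\tilde\pi\propto\tilde G\pi_0$. Unlabelled expectations and norms of random variables refer to $\pi_0$. We write $\mathsf P$ for conditional expectation given the retained coefficients.

## 3. Posterior Error Due to Truncation

All constants below are independent of $f$ and of the truncation levels. We begin with one facies.

**Theorem 1.** *Let $s=1$ and assume (A1). For every $f\in L^2(\pi_0)$,*

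$$|E_\pi f-E_{\tilde\pi}f|\le C\big(\lambda_*^{1/2}\|f-\mathsf Pf\|_2+\tau\|f\|_2\big).$$

The proof is at the end of Appendix A. Our main theorem allows interfaces.

**Theorem 2.** *Assume (A1)–(A3). Let $2\le\beta<\infty$ and $0<\kappa<1-\frac1{2\beta}$. For every $f\in L^\beta(\pi_0)$,*

$$|E_\pi f-E_{\tilde\pi}f|\le C\big(\lambda_*^{1/2}\|f-\mathsf Pf\|_2+\tau^\kappa\|f\|_\beta\big).\tag{3}$$

In [1], the reference posterior itself has finitely many modes, $N_i\ge M_i$ and $\tilde N_i\ge\tilde M_i$. By the triangle inequality, the same right-hand sides apply in that case, with constants independent of $N_i$ and $\tilde N_i$.

The proof needs some notation. Let $R$ be 2 plus the largest $C^2$ norm of the fields in the configurations under consideration. We write

$$a\preceq b\quad\text{for}\quad a\le \exp(CR^{7/4})\,b,\qquad\text{and set}\qquad R_\eta=(\log(1/\eta))^{5/9}.$$

When $R\le R_\eta$, the hidden factor is $\eta^{-o(1)}$ as $\eta\to0$.

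For full or truncated prior fields, Fernique's theorem [11] and conditional Jensen give $Ee^{cR^2}\le C$, uniformly in the truncation. Hence the hidden factor has all moments, and $P(R>R_\eta)=O(\eta^n)$ for every $n$.

Define the occupation measure of $\Psi$ along the interfaces, and its energy at scale $\eta$, by

$$\nu(B)=\sum_{i=1}^{s-1}\big|\{x:\Psi(x,w_i(x))\in B\}\big|,\qquad \mathcal E_\omega(\eta)=1+\eta^{-1}(\nu\otimes\nu)\{|\sigma-\sigma'|\le\eta\}.$$

With $I_j=[j\eta,(j+1)\eta)$,

$$\sum_j\nu(I_j)^2\le(\nu\otimes\nu)\{|\sigma-\sigma'|\le\eta\}\le3\sum_j\nu(I_j)^2.\tag{4}$$

It follows that $\mathcal E(a\eta)\le C\mathcal E(\eta)$ for $1\le a\le5$. Also, $\mathcal E(\eta)\le C/\eta$ for $\eta\le1$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Under (A1)–(A3), $E\,\mathcal E_\omega(\eta)\le C_\delta\eta^{-\delta}$ for all $\delta>0$ and $0<\eta\le1$.*

**Lemma 2.** *Assume (A2), and consider configurations with the regularity and end conditions of (A1). For dyadic $\eta\le1$ there is a linear functional $L_{\omega,\eta}$ on the product of the $L^2$ spaces of the fields, measurable in $\omega$, with*

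$$\|L_{\omega,\eta}\|^2\preceq\sum_{r\ \mathrm{dyadic},\ \eta\le r\le1}r^{1/4}\mathcal E_\omega(r).\tag{5}$$

*Fix $0<\delta<1/4$. Let $\Xi=(U,0)$ with $\|U\|_{L^2}\le\eta^{1+\delta}$, or $\Xi=(0,V)$ with $\|V\|_{H^{1/2}}\le\eta^{1+\delta}$. If $\eta\le\eta_0(\delta)$ and $R\le R_\eta$ for $\omega$ and $\omega+\Xi$, then*

$$|G(\omega+\Xi)-G(\omega)-L_{\omega,\eta}\Xi|\preceq\eta^2\mathcal E_\omega(\eta),\tag{6}$$

*and each function $\Psi(x,w_i(x))$ changes by at most $\eta$.*

**Proof of Theorem 2.** Since $\exp(-e^{CR})\le G,\tilde G\le1$, both normalizing constants are uniformly bounded below. Thus $|E_{\tilde\pi}f|\le C\|f\|_1$, and

$$E_\pi f-E_{\tilde\pi}f=\frac{E[(f-E_{\tilde\pi}f)(G-\tilde G)]}{EG}.\tag{7}$$

We may assume that $\tau$ is positive and small. Put $\beta'=\beta/(\beta-1)$. By (7) and Hölder's inequality, it suffices to find a decomposition

$$G-\tilde G=\mathcal L+\mathcal R,\qquad \mathsf P\mathcal L=0,\qquad\|\mathcal L\|_2\le C\lambda_*^{1/2},\qquad\|\mathcal R\|_{\beta'}\le C\tau^\kappa.\tag{8}$$

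Fix a small $\delta>0$ and a dyadic $\eta\asymp\tau^{1/2-\delta}$. Set

$$\omega'=(\tilde Y,W),\quad\omega''=(\tilde Y,\tilde W),\quad U=Y-\tilde Y,\quad V=W-\tilde W,$$

$$\mathcal L=L_{\omega',\eta}(U,0)+L_{\omega'',\eta}(0,V).$$

Let $\mathcal A$ be the event that $R\le R_\eta$ for $\omega,\omega',\omega''$ and that $\|U\|_{L^2},\|V\|_{H^{1/2}}\le\eta^{1+\delta}$. These two Gaussian norms have $2n$th moments at most $C_n\tau^n$, and $\tau/\eta^{2+2\delta}\le C\tau^\delta$. Therefore $P(\mathcal A^c)=O(\eta^n)$ for every $n$.

On $\mathcal A$, the interface values of $\Psi$ in the three configurations differ by at most $2\eta$. Hence

$$\mathcal E_{\omega'}(r)+\mathcal E_{\omega''}(r)\le C\mathcal E_\omega(r)\qquad(r\ge\eta).\tag{9}$$

Lemma 1 and the bound $\mathcal E(r)\le C/r$ give, for all $b\ge2$ and $\epsilon>0$,

$$\|\mathcal E_\omega(r)\|_{b/(b-1)}\le Cr^{-1/b-\epsilon}.\tag{10}$$

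In particular, $E[\exp(CR^{7/4})\mathcal E_\omega(r)]\le C'r^{-1/8}$. We insert this and (9) in (5) on $\mathcal A$, and use $\mathcal E(r)\le C/r$ on $\mathcal A^c$. The result is

$$E\|L_{\omega',\eta}\|^2+E\|L_{\omega'',\eta}\|^2\le C.$$

The field $U$ is centered and independent of $\omega'$, and its covariance operator has norm at most $\lambda_*$. The same holds for $V$ and $\omega''$. Conditioning gives $\mathsf P\mathcal L=0$ and $\|\mathcal L\|_2^2\le C\lambda_*$.

Finally, (6) and (9) give $|\mathcal R|\le C\eta^{2-\delta}\mathcal E_\omega(\eta)$ on $\mathcal A$, while $|\mathcal R|\preceq\eta^{-1/2}$ on $\mathcal A^c$. By (10),

$$\|\mathcal R\|_{\beta'}\le C\eta^{2-1/\beta-2\delta}.$$

For small $\delta$ this is at most $C\tau^\kappa$, which proves (8). $\square$

## 4. Convergence Rates and Examples

### 4.1. Channelized Reservoirs

**Corollary 1.** *Assume (A1)–(A3), and let $0<\delta<1$.*

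*(a) If $f$ is a Lipschitz function of the fields in their $L^2$ norms, then $|E_\pi f-E_{\tilde\pi}f|\le C_{f,\delta}\tau^{1-\delta}$. The laws of the retained coefficients under $\pi$ and $\tilde\pi$ are within $C_\delta\tau^{1-\delta}$ in total variation.*

*(b) For $f\in L^2(\pi_0)$, the error is at most $C\|f\|_2\big(\lambda_*^{1/2}+(\tau_\theta+\tau_\alpha)^{5/9}\big)$. In particular, (1) holds.*

*(c) If all the fields have $C^3$ paths, the error is at most $C\|f\|_2\,\lambda_*^{1/2}$.*

**Proof.** (a) A Lipschitz $f$ has all moments, and $\|f-\mathsf Pf\|_2\le\|f(\omega)-f(\omega'')\|_2\le C_f\tau^{1/2}$. Apply (3) with large $\beta$, using $\lambda_*\le\tau$. For total variation, take $f=\mathsf Pf$ with $|f|\le1$.

(b) Use (2) with $r=2$, and (3) with $\beta=2$ and $\kappa=20/27$.

(c) Project each $Y_i-\tilde Y_i$ onto piecewise quadratics on an $n\times n$ grid, and each $W_i-\tilde W_i$ onto the first $n$ cosines. The projections contribute at most $Cn^2\lambda_*$ to $\tau$. The complements contribute $O(n^{-6})$ and $O(n^{-5})$, respectively. Taking $n\asymp\lambda_*^{-1/7}$ gives $\tau\le C\lambda_*^{5/7}$. Now use (3) with $\beta=2$ and $\kappa=7/10$. $\square$

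For example, suppose $\lambda^{(\theta)}_{ij}\asymp j^{-1-\nu_0}$, as for Matérn fields with $\nu_0>2$. Let the interfaces have cosine modes with $\lambda^{(\alpha)}_{ij}\asymp j^{-a}$, $a>5$. With $M$ and $\tilde M$ modes per field, (1) is of order $M^{-\nu_0/2}+\tilde M^{-(a-1)/2}$. Corollary 1(a) gives $(M^{-\nu_0}+\tilde M^{-(a-2)})^{1-\delta}$.

### 4.2. Optimality for a Single Facies

As in [7], we use a medium that varies in one direction only.

**Proposition 1.** *Let $s=T=\sigma_f=1$, $F_{obs}=0$, and $Y=\sum_j\sqrt{2\lambda_j}\,\theta_j\sin j\pi x$, where the $\lambda_j>0$ decrease and (A1) holds.*

*(a) For some bounded $f$ depending on finitely many coefficients, $(E_\pi f-E_{\tilde\pi}f)/\tau$ has a nonzero limit as $M\to\infty$.*

*(b) If $\lambda_j=e^{-j}$, no error bound $C\lambda_*^\kappa\|f\|_2$ with $\kappa>1/2$ holds for all $f$ and $M$.*

**Proof.** Put $I=\int_0^1e^{-Y}dx$. Then $v=(1/I,0)$ and $F(t)=(t/I-1)_+$, so

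$$G=\gamma(I),\qquad\gamma(I)=\exp\big(-(1-I)_+^3/(3I^2)\big).$$

The function $\gamma$ has two bounded derivatives, and $\gamma'$ is positive on $(0,1)$ and zero on $[1,\infty)$. Both ranges of $I$ have positive probability.

(a) The pointwise variance of $Y-\tilde Y$ is $\tau-\sum_{j>M}\lambda_j\cos2j\pi x$. The sine and cosine coefficients of $e^{-\tilde Y}$ are $O(e^{CR}/j)$. With $\tilde I=\int_0^1 e^{-\tilde Y}dx$, it follows that

$$\|\mathsf P(I-\tilde I)-\tfrac12\tau\tilde I\|_1\le C(\tau/M+\tau^2),\qquad E(I-\tilde I)^2\le C(\tau/M^2+\tau^2).$$

Thus $\mathsf P(G-\tilde G)/\tau\to\frac12I\gamma'(I)$ in $L^1$. By (7), the limit in (a) is $\frac12\operatorname{Cov}_\pi\big(f,I\gamma'(I)/\gamma(I)\big)$. The second argument is not constant, so this is nonzero for some such $f$.

(b) Take $f=\theta_{M+1}$, so that $E_{\tilde\pi}f=0$. Gaussian integration by parts gives $E_\pi f=\lambda_*^{1/2}d_{M+1}/EG$, where the $d_j$ are the sine coefficients of $d(x)=-E[\gamma'(I)e^{-Y(x)}]$. Since $d$ is continuous and $d(0)\ne0$, we have $\sum|d_j|=\infty$. Hence $|d_j|\ge j^{-2}$ infinitely often. $\square$

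## 5. Conclusions

Under (A1)–(A3), the posterior error for Lipschitz quantities is almost linear in the weighted tail $\tau$, although the permeability and the saturation are discontinuous. For $C^3$ fields, the square root of the largest omitted eigenvalue controls the error for every square integrable quantity. Proposition 1 shows that, already for one facies, the exponents 1 and 1/2 cannot be exceeded.

We have not shown that the $H^{1/2}$ weight or the loss in the exponent of Theorem 2 is necessary. Our proof does not cover touching or oblique interfaces, analytic facies covariances when $s\ge2$, or saturation-dependent mobility.

## Appendix A

We first flatten the interfaces, as in the domain mapping method [9]. Let $X(x,y)=(x,X_2(x,y))$, where $X_2(x,i/s)=w_i(x)$ and $X_2$ is affine in $y$ on each strip $(i-1)/s<y<i/s$. By (A2), $J=\partial_yX_2$ lies between two positive constants. On the $i$th strip, $Y\circ X$ means $Y_i\circ X$.

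Let $\Sigma$ be the union of the segments separating the strips, and $[\cdot]$ the upward jump across $\Sigma$. We call $x=0,1$ the *sides*. The norm $\|\cdot\|_{j,q}$ is the sum of the $W^{j,q}$ norms on the strips, and $\mathcal V=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }y=0,1\}$.

The function $u=\Psi\circ X$ satisfies $u-y\in\mathcal V$ and

$$\int A\nabla u\cdot\nabla\varphi=0\quad(\varphi\in\mathcal V),\qquad Q^{-1}=\int A\nabla u\cdot\nabla u,$$

where

$$A=e^{-Y\circ X}\begin{pmatrix}J&-\partial_xX_2\\-\partial_xX_2&(1+(\partial_xX_2)^2)/J\end{pmatrix}.\tag{11}$$

The following regularity estimate is classical. We include the argument because we need the size of the constants.

**Lemma A1.** *Let $K\ge2$ and $2\le q<\infty$. Let $A$ be symmetric and $K$-Lipschitz on each strip, with $K^{-1}\le A\le K$ and $A_{12}=0$ on the sides. Suppose $z\in\mathcal V$ solves $\int A\nabla z\cdot\nabla\varphi=\int(B\cdot\nabla\varphi+b\varphi)$ for all $\varphi\in\mathcal V$. Then, with $C=C(q,s)$,*

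$$\|z\|_{1,q}\le K^C(\|B\|_q+\|b\|_2).$$

*If $B$ is piecewise $W^{1,q}$, $b\in L^q$, and $B_1=0$ on the sides, then $z_x=0$ there and*

$$\|z\|_{2,q}\le K^C(\|B\|_{1,q}+\|b\|_q).$$

**Proof.** Reflect $z$ evenly in $x$ and oddly in $y$. This gives an equation on the torus $\mathbb R^2/(2\mathbb Z)^2$ whose coefficient is Lipschitz between horizontal lines.

Consider first constant matrices $A_\pm$ on the half-planes $\pm y>0$. A substitution $(x,y)\mapsto(x+a_\pm y,a'_\pm y)$, with distortion at most $K^C$, makes them scalars $c_\pm$. Then $z(x,y)-z(x,-y)$ and $c_+z(x,y)+c_-z(x,-y)$ solve Dirichlet and Neumann problems for the Laplacian. The Calderón–Zygmund inequality bounds the map $B\mapsto\nabla z$ on $L^2$ and $L^q$ by $K^C$.

By a Neumann series, such a bound persists when the coefficient is changed by $K^{-C'}$. It therefore applies on balls of radius $K^{-C''}$. A partition of unity gives the first estimate; the cutoff terms are controlled by the energy inequality and the embeddings $H^1\subset L^q$ and $L^2\subset W^{-1,q}$.

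If $B_1=0$ on the sides, the reflected $B$ is still piecewise $W^{1,q}$. The first estimate on the torus, applied to difference quotients in $x$, bounds $\nabla z_x$. The equation then bounds $z_{yy}$, and evenness gives $z_x=0$ on the sides. $\square$

For (11) we may take $K=e^{CR}$. Thus $\|u\|_{2,q}+Q+Q^{-1}\le e^{CR}$, and $u_x=0$ on the sides.

The absence of critical points in planar problems of this kind is a classical theme [12]. The next lemma gives a quantitative form, using the logarithm of the complex gradient as in the Bers–Vekua similarity principle. It matters that the power of $R$ is below 2.

**Lemma A2.** *On every strip, $|\nabla u|\ge\exp(-CR^{7/4})$.*

**Proof.** It suffices to bound $D=\Psi_x-i\Psi_y$ from below. Reflect to the torus, and let $\Gamma$ be the union of the reflected interfaces. These are $C^2$ curves a fixed distance apart, with slope at most $CR$ and curvature at most $CR^2$.

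The $C^{3/4}$ norm of $D$ on each facies is at most $e^{CR}$. Off $\Gamma$ we have $\Delta\Psi=\nabla\log k\cdot\nabla\Psi$, so $|\bar\partial D|\le CR|D|$. Across $\Gamma$, the tangential derivative of $\Psi$ is continuous and the normal derivative is multiplied by a factor in $[e^{-2R},e^{2R}]$. Where $D\neq0$, the jump of $\log|D|$ is therefore at most $2R$, and the two values of $D$ make an angle less than $\pi/2$.

The length of $\Gamma$ in a ball of radius $t$ is at most $C\sqrt R\,t$. To see this, divide $[0,1]$ into $\lceil\sqrt R\rceil$ equal intervals. An interval on which $W_i'$ has no zero carries a monotone arc, which contributes at most $4t$. On the other intervals $|w_i'|\le C\sqrt R$, so together they contribute at most $C\sqrt R\,t$.

Suppose for now that $\mu=\inf|D|>0$, and that $D$ has a piecewise continuous logarithm on the torus whose jump has imaginary part $j\in(-\pi/2,\pi/2)$. Let $c_0$ be the mean of $\log|D|$. Up to its mean, $\log D$ is the convolution of $\bar\partial\log D$ with the periodic Cauchy kernel $1/(\pi z)+O(1)$. The singular part of the kernel turns the jump into

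$$\frac1{2\pi i}\int_\Gamma\frac{[\log D]\,d\zeta}{\zeta-z}.$$

Fix $z$ at distance $d>0$ from $\Gamma$. The area term, the bounded part of the kernel, and any part of $\Gamma$ at distance at least $cR^{-3}$ from $z$ contribute $O(R^{3/2}\log R)$.

If $d<cR^{-3}$, what remains is an arc $\zeta(t)$, $|t|\le t_0=c'R^{-2}$, parameterized by length from a nearest point. On this arc,

$$\frac{\zeta'(t)}{\zeta(t)-z}=\frac1{t\pm id}+O(R^2).$$

Take real parts. The jump of $\log|D|$ is integrated against a Poisson kernel and contributes $O(R)$. Hence

$$\big|\log|D(z)|-c_0\big|\le CR^{7/4}+\frac1{2\pi}\int_0^{t_0}\frac{t\,|j(t)-j(-t)|}{t^2+d^2}\,dt,\tag{12}$$

with the last term absent if $d\ge cR^{-3}$.

Since $\int_\Omega\Psi_y=1$ and $|D|\le e^{CR}$, some point with $d\ge e^{-C'R}$ has $|D|\ge1/2$. At that point the last term of (12) is $O(R)$, so $c_0\ge-CR^{7/4}$.

At a general point we use $|j(t)-j(-t)|\le\min(\pi,e^{CR}t^{3/4}/\mu)$. The last term of (12) is then at most $\frac23\log(1/\mu)+CR$. Consequently

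$$\log(1/\mu)\le\tfrac23\log(1/\mu)+CR^{7/4},$$

which is the required bound.

To remove the supposition, replace $Y$ by $aY$, $0\le a\le1$. At $a=0$ we have $D=-i$, and by Lemma A1, $D$ is continuous in $a$ in the uniform norm. The logarithm can be continued in $a$ as long as $\mu>0$. Its jump keeps $|j|<\pi/2$, since the angle never reaches $\pi/2$. The bound just proved is uniform in $a$, so the continuation reaches $a=1$. $\square$

**Time of flight.** Let $\rho$ be the density on $(0,1)$ of the image of area under $\Psi$, so that $\int g\rho=\int_\Omega g(u)J$. We recall the usual streamline formula

$$F(t)=\int_0^1(Qt-\rho(\sigma))_+\,d\sigma.\tag{13}$$

To justify it, note that $(a,\sigma)=(1-p,\Psi)$ is a piecewise $C^1$ map with Jacobian $|v|^2/(kQ)$ bounded below. Its one-sided differentials agree along the interfaces, so it is locally bi-Lipschitz. After reflection it is the identity plus a periodic map, and hence a covering of the plane. It is therefore a bi-Lipschitz homeomorphism of the square.

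In these coordinates the transport equation is $\mathsf jS_t+QS_a=0$, where $\mathsf j$ is the reciprocal Jacobian. The streamline at level $\sigma$ breaks through at time $Q^{-1}\int_0^1\mathsf j\,da=\rho(\sigma)/Q$ and carries flux $Q\,d\sigma$. This proves (13).

Put $\xi=\nabla u/|\nabla u|^2$, so that $\|\xi\|_{1,q}\preceq1$ and $\xi_1=0$ on the sides. Let $a$ be piecewise $H^1$ and $g\in C^1$. If $a\,g(u)$ vanishes on $y=0,1$, integration by parts in the strips gives

$$\int_\Omega g'(u)\,a=-\int_\Omega g(u)\operatorname{div}(a\xi)-\int_\Sigma g(u)[a\xi_2].\tag{14}$$

Taking $a=J$ shows that $\rho$ has total variation $\preceq1$. Thus $\|\rho\|_\infty\preceq1$, and $\|g(u)\|_q\preceq\|g\|_q$ for all $q\ge1$. The area term in (14) is then $\preceq\|g\|_{4/3}$, so as measures

$$|\rho'|\preceq a_0(\sigma)\,d\sigma+\nu,\qquad\|a_0\|_4\le1.\tag{15}$$

**Proof of Lemma 1.** We follow the two-point approach to occupation measures [13]. We may assume that $s\ge2$ and that $\eta$ is small. Fix $0<\epsilon<1$, and put $r=1/\lceil\eta^{-\epsilon}\rceil$ and $q=8/\epsilon$. Then $\eta^{-2/q}\le r^{-1/4}$.

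*Step 1: localization.* Cut each segment of $\Sigma$ into cells of length $r$, and split off its two end intervals of length $\eta$. By (4) and Cauchy–Schwarz, $\mathcal E(\eta)-1$ is at most $C/r$ times the sum of the corresponding quantities for the pieces. An end interval contributes at most $\eta$ to this sum.

Fix a cell $I$ on the line $y=y_0$. If it is the first or last cell, let $x_0=0$ or $1$, respectively. Otherwise choose $x_0\in[4r,1-4r]$ with $2r\le|x-x_0|\le3r$ on $I$. For distinct $x,x'\in I$, set

$$\Delta=(x-x_0)^2-(x'-x_0)^2,\qquad Z=\big(u(x,y_0)-u(x',y_0)\big)/\Delta.$$

Condition on $W$. We claim that there are at most 12 orthonormal Cameron–Martin directions for $Y$, not depending on $Y$, such that on $\{R\le R_\eta\}$ the directional derivatives satisfy

$$\max_l|\partial_lZ|\ge r^{3m+1},\qquad\max_l|\partial_l^2Z|\le r^{-2}.\tag{16}$$

*Step 2: a solution with frozen coefficients.* Move the origin to $(x_0,y_0)$. Let $A_\pm$ and $p_\pm$ be the one-sided values of $A$ and $\nabla u$ there. Put $b_\pm=A_\pm p_\pm$ and $e_\pm=p_\pm/(b_\pm\cdot p_\pm)$. By Lemma A2, $|e_\pm|\preceq1$.

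Take an odd $\phi\in C_c^\infty(-4,4)$ equal to $x^3/3$ on $[-3,3]$, and $\vartheta\in C_c^\infty(-1,1)$ equal to 1 near 0. For $\pm y>0$, define

$$P_\pm=r^3\Big(e_{\pm,1}\,\phi(x/r)+e_{\pm,2}\,\frac yr\,\phi'(x/r)\Big)\vartheta(y/r),$$

$$u_*=b_\pm\cdot\nabla P_\pm,\qquad\zeta_\pm=\operatorname{div}(A_\pm\nabla P_\pm).$$

On $y=0$ we have $\nabla P_\pm=r^2\phi'(x/r)e_\pm$. Thus $u_*$ is continuous, belongs to $\mathcal V$, and equals $x^2$ on $I$.

The field $A_\pm\nabla u_*-\zeta_\pm b_\pm$ is divergence free on each side of $y=0$. With $N=A_\pm\nabla P_\pm$, its second component is $\partial_x(b_{\pm,1}N_2-b_{\pm,2}N_1)$. This vanishes on $y=0$, where $N$ is parallel to $b_\pm$. For a first or last cell, $A_\pm$ is diagonal, $b_{\pm,1}=e_{\pm,1}=0$, and $u_*$ is even in $x$. The first component then vanishes on the sides. In all cases,

$$\int(A_\pm\nabla u_*-\zeta_\pm b_\pm)\cdot\nabla\varphi=0\qquad(\varphi\in\mathcal V).\tag{17}$$

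*Step 3: proof of (16).* Extend $X$ from each of the two adjacent strips, affinely in $y$ and by reflection in $x$, to a diffeomorphism $X_\pm$ of the plane. Extend $\zeta_\pm$ by its formula. Then $\|\zeta_\pm\circ X_\pm^{-1}\|_{C^2}\preceq r^{-1}$. Mollifying at scale $r^3$ gives functions $U_\pm$ with

$$\|U_\pm\circ X-\zeta_\pm\|_{C^1}\preceq r^2\ \text{ on the strips},\qquad\|U_\pm\|_{C^m}\preceq r^{-3m}.$$

Let $U$ perturb the two adjacent log-permeabilities by $U_\pm$. By (A3), its Cameron–Martin norm is $\preceq r^{-3m}$. Each $\zeta_\pm$ is a combination of six fixed functions, so $U$ lies in a space of dimension at most 12 that does not depend on $Y$. We take an orthonormal basis of that space.

The derivative $\dot u$ in direction $U$ solves $\int A\nabla\dot u\cdot\nabla\varphi=\int(U\circ X)A\nabla u\cdot\nabla\varphi$. By (17), $z=\dot u-u_*$ satisfies the equation of Lemma A1 with $b=0$ and

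$$B=\zeta_\pm(A\nabla u-b_\pm)-(A-A_\pm)\nabla u_*+(U\circ X-\zeta_\pm)A\nabla u.$$

Here $B_1=0$ on the sides. The functions $\zeta_\pm$ and $\nabla u_*$ are $\preceq r$, with derivatives $\preceq1$. On their supports, $|A\nabla u-b_\pm|\preceq r^{1/2}$ and $|A-A_\pm|\preceq r$. Hence

$$\|z\|_{1,q}\preceq r^{3/2},\qquad\|z\|_{2,q}\preceq r^{1/2}.$$

For an interior cell, Sobolev's inequality at scale $r$ gives $|z_x|\preceq r^{3/2-2/q}\le r^{1/4}|x|$ on $I$. For a first or last cell, $z_x=0$ at the origin and $|x|\ge\eta$ on $I$, so $|z_x|\preceq r^{1/2}|x|^{1-2/q}\le r^{1/4}|x|$. Integrating along $I$, we find that the derivative of $Z$ in direction $U$ is at least $1/2$. This proves the first part of (16).

A unit Cameron–Martin vector $e$ has $\|e\|_{C^2}\le C$. The second derivative $\ddot u$ in that direction corresponds to $B=2(e\circ X)A\nabla\dot u-(e\circ X)^2A\nabla u$. Two applications of Lemma A1 give $\|\ddot u\|_{2,q}\preceq1$, with $\ddot u_x=0$ on the sides. As above, $|\ddot u_x|\preceq|x|/r$ on $I$, which proves the second part.

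*Step 4: small values of $Z$.* Along the $l$th direction, write $Y=Y^\perp+te_l$, with $t$ standard normal and independent of $Y^\perp$. Given $Y^\perp$, the set $\{t:R\le R_\eta\}$ is an interval. Intersect it with a grid of mesh $r^{3m+3}/2$.

If $|\partial_lZ|\ge r^{3m+1}$ somewhere on one piece, then $|\partial_lZ|\ge r^{3m+1}/2$ on all of it. The set $\{|Z|\le a\}$ then has length at most $4ar^{-3m-1}$ in that piece. The suprema of the Gaussian density over the pieces sum to at most $Cr^{-3m-3}$. Summing over $l$ and taking $a=\eta/|\Delta|$, we obtain

$$P\big(|\Delta Z|\le\eta,\ R\le R_\eta\big)\le\min\big(1,Cr^{-6m-4}\eta/|\Delta|\big)\le Cr^{-6m-4}(\eta/|\Delta|)^{1-\epsilon}.$$

Since $\Delta$ is a product of two independent affine forms in $(x,x')$, the integral of $|\Delta|^{\epsilon-1}$ over $I^2$ is at most $C_\epsilon$. Summing over the cells gives

$$E\,\mathcal E(\eta)\le C\eta^{-\epsilon}r^{-6m-6}+C\eta^{-1}P(R>R_\eta)\le C\eta^{-(6m+7)\epsilon}.$$

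As $\epsilon$ is arbitrary, the lemma follows. $\square$

**Proof of Lemma 2.** A superscript 1 marks quantities for $\omega+\Xi$. We write $\mathcal E=\mathcal E_\omega(\eta)$, and $O(b)$ for a quantity whose modulus is $\preceq b$.

*Step 1: perturbation of the stream function.* Let $\varkappa$ be an even smooth probability density supported in $[-1,1]$. Let $\vartheta$ now be a cutoff supported in $|y|<1/(2s)$, with $\vartheta(0)=1$. For $h=(h_i)$, extended evenly and periodically, put

$$\tilde h(x,y)=\sum_i\vartheta(y-i/s)\int h_i\big(x+(y-i/s)t\big)\varkappa(t)\,dt.$$

Then $\|\tilde h\|_{C^2}\le C\|h\|_{C^2}$, and expansion in cosines gives

$$\|\tilde h\|_{H^1}\le C\|h\|_{H^{1/2}},\qquad\|\tilde h\|_2\le C\|h\|_{H^{-1/2}}.\tag{18}$$

Take $h_i=w_i^1-w_i=V_i\int_0^1\chi_i'(W_i+tV_i)\,dt$. Lipschitz functions are multipliers of $H^{1/2}$, so $\|h\|_{H^{1/2}}\preceq\eta^{1+\delta}$.

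The function $\mathsf e=|U\circ X|+|\tilde h|+|\nabla\tilde h|$ has piecewise Lipschitz norm $\preceq1$, and $\|\mathsf e\|_2\preceq\eta^{1+\delta}$. By interpolation,

$$\|\mathsf e\|_\infty\preceq\eta^{1/2},\qquad\|\mathsf e\|_{2+\delta}\preceq\eta^{(2+2\delta)/(2+\delta)}.$$

We can therefore flatten the perturbed configuration by $X^1=X+(0,\tilde h)$, whose Jacobian is $J+\tilde h_y$. Define $u^1$ and $A^1$ with this map. Let $\dot A$ be the linearization of (11) in $U\circ X$, $\tilde h$ and $\nabla\tilde h$. Then $|A^1-A|\preceq\mathsf e$ and $|A^1-A-\dot A|\preceq\mathsf e^2$.

The difference $d=u^1-u\in\mathcal V$ solves

$$\int A\nabla d\cdot\nabla\varphi=-\int(A^1-A)\nabla u^1\cdot\nabla\varphi.\tag{19}$$

Since $(2+2\delta)/(2+\delta)>1$, Lemma A1 gives, for small $\eta$,

$$\|\mathsf e\|_{2+\delta}+\|\nabla d\|_{2+\delta}+\|d\|_\infty\le\eta.\tag{20}$$

This proves the last assertion of the lemma.

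Also $\|d\|_{2,4}\preceq1$, so interpolation gives $\|\nabla d\|_\infty\preceq\eta^{1/3}$. By Lemma A2, $u_t=u+td$ has $1/|\nabla u_t|\preceq1$ for $0\le t\le1$. Hence (14), with the corresponding field $\xi_t$, holds for $u_t$, and so does $\|g(u_t)\|_q\preceq\|g\|_q$.

From the identity $1/Q^1-1/Q=\int(A^1-A)\nabla u^1\cdot\nabla u$ we get

$$Q^1-Q=-Q^2\int\dot A\nabla u\cdot\nabla u+O(\eta^2)=O(\eta).\tag{21}$$

*Step 2: perturbation of the time of flight.* For smooth $g$,

$$\int g\,(\rho^1-\rho)=\int g(u^1)\tilde h_y+\int_0^1\!\!\int g'(u_t)\,Jd\;dt.\tag{22}$$

Apply (14) with $a=Jd$. The area terms are $O(\eta\|g\|_2)$. For the interface term, substitute $\sigma=u+td$:

$$\int_\Sigma\int_0^1|g(u_t)|\,|d|\,dt\le\int|g(\sigma)|\,\nu([\sigma-\eta,\sigma+\eta])\,d\sigma\le C\eta\,\mathcal E^{1/2}\|g\|_2,$$

where the last step uses (4). Thus

$$\|\rho^1-\rho\|_2\preceq\eta\,\mathcal E^{1/2}.\tag{23}$$

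*Step 3: expansion of the misfit.* Keeping the unperturbed $F$ fixed, define

$$H(Q,\varrho)=2\sigma_f^{-2}\int_0^T(F-F_{obs})(t)\,(Qt-\varrho)_+\,dt.$$

Since $F_{obs}$ is bounded, $\nabla H$ is a Lipschitz function of $\varrho/Q$, with norm $\preceq1$. By (13),

$$\Phi^1-\Phi=\int_0^1\big(H(Q^1,\rho^1)-H(Q,\rho)\big)d\sigma+\sigma_f^{-2}\|F^1-F\|_2^2.$$

Put $a_Q=\int H_Q(Q,\rho)\,d\sigma$ and, from now on, $g=H_\varrho(Q,\rho)$. Then (21) and (23) give

$$\Phi^1-\Phi=a_Q(Q^1-Q)+\int g\,(\rho^1-\rho)+O(\eta^2\mathcal E),\qquad|\Phi^1-\Phi|\preceq\eta\,\mathcal E^{1/2}.\tag{24}$$

As measures, $|g'|\preceq|\rho'|$. Extend $g$ by its one-sided limits outside $(0,1)$, and let $g_r$ be its mollification by $\varkappa$ at scale $r$. Almost everywhere,

$$r|g_r'(\sigma)|+|g-g_r|(\sigma)\preceq|\rho'|([\sigma-r,\sigma+r]).$$

By (4) and (15), the squares of the $|\rho'|$-masses of a grid of mesh $r$ sum to $O(r\mathcal E_\omega(r))$. Cauchy–Schwarz and $|u_t-u|\le\eta$ therefore give

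$$\|g_r'\|_2+r^{-1}\|g-g_r\|_2\preceq\mathcal E_\omega(r)^{1/2},\qquad\int_\Sigma|g_\eta'(u_t)|\preceq\mathcal E.\tag{25}$$

By (23) and (25), replacing $g$ by $g_\eta$ in (24) costs $O(\eta^2\mathcal E)$. Taylor's formula in (22) gives

$$\begin{aligned}\int g_\eta(\rho^1-\rho)={}&\int g_\eta(u)\tilde h_y+\int g_\eta'(u)Jd\\&+\int_0^1\!\!\int\Big(g_\eta'(u_t)\,\tilde h_y\,d+(1-t)\,g_\eta''(u_t)\,Jd^2\Big)\,dt.\end{aligned}\tag{26}$$

The first term in the second line is $O(\eta^2\mathcal E^{1/2})$. For the other, apply (14) to $g'_\eta$ with $a=Jd^2$. Since $\|\operatorname{div}(Jd^2\xi_t)\|_2\preceq\eta^2$, the estimates (25) make it $O(\eta^2\mathcal E)$.

For $\gamma\in H^1(0,1)$, define the adjoint state $z_\gamma\in\mathcal V$ by

$$\int A\nabla z_\gamma\cdot\nabla\varphi=\int\gamma'(u)J\varphi\qquad(\varphi\in\mathcal V).$$

Lemma A1 gives $\|\nabla z_{g_\eta}\|_q\preceq\mathcal E^{1/2}$ for $q=(2+\delta)/\delta$. By (19), (20) and Hölder's inequality,

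$$\int g_\eta'(u)Jd=-\int\dot A\nabla u\cdot\nabla z_{g_\eta}+O(\eta^2\mathcal E^{1/2}).\tag{27}$$

Altogether, $\Phi^1-\Phi=\ell(U,h)+O(\eta^2\mathcal E)$, where

$$\ell=-a_QQ^2\int\dot A\nabla u\cdot\nabla u+\ell_{g_\eta},\qquad\ell_\gamma=\int\gamma(u)\tilde h_y-\int\dot A\nabla u\cdot\nabla z_\gamma.$$

These formulas define a linear functional of $(U,h)$ for every $\omega$ and $\eta$, measurably in $\omega$. The next step, like the first estimate in (25), needs no smallness condition.

*Step 4: the norm of $\ell$.* By (14) and the trace theorem, $\|z_\gamma\|_{1,2}\preceq\|\gamma\|_\infty$. By Lemma A1, $\|z_\gamma\|_{2,2}\preceq\|\gamma'\|_2$. Hence the coefficients of $U\circ X$ and $\tilde h$ in $\ell_\gamma$ have $L^2$ norm $\preceq\|\gamma\|_\infty$. The remaining part is $\int\Theta\cdot\nabla\tilde h$, with

$$\|\Theta\|_2\preceq\|\gamma\|_\infty,\qquad\|\Theta\|_{1,2}\preceq\|\gamma\|_{H^1}.$$

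Moreover $\Theta_1=0$ on the sides, because $\partial_xX_2=u_x=\partial_xz_\gamma=0$ there.

Split $h$ at cosine frequency $n$, and integrate the high-frequency part by parts in each strip. By (18) and the multiplicative trace inequality,

$$\Big|\int\Theta\cdot\nabla\tilde h\Big|\le C\Big(n^{1/2}\|\Theta\|_2+n^{-1/2}\|\Theta\|_{1,2}+\|\Theta\|_2^{1/2}\|\Theta\|_{1,2}^{1/2}\Big)\|h\|_2.$$

Optimize in $n$ and use $\|\gamma\|_\infty^2\le C\|\gamma\|_2\|\gamma\|_{H^1}$. This gives, for the norm on $L^2$,

$$\|\ell_\gamma\|\preceq\|\gamma\|_2^{1/4}\|\gamma\|_{H^1}^{3/4}.\tag{28}$$

The same argument, with $u$ in place of $z_\gamma$, shows that the first term of $\ell$ has norm $\preceq1$.

Now apply (25) and (28), first to $g_\eta$ itself and then to each term of the dyadic sum $g_\eta=g_1+\sum_{\eta\le r<1}(g_r-g_{2r})$. We obtain

$$\|\ell\|\preceq\mathcal E^{1/2}\qquad\text{and}\qquad\|\ell\|\preceq\sum_{\eta\le r\le1}r^{1/4}\mathcal E_\omega(r)^{1/2}.\tag{29}$$

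Define $L_{\omega,\eta}(U,V)=-G(\omega)\,\ell\big(U,(\chi_i'(W_i)V_i)_i\big)$. The second bound in (29) and Cauchy–Schwarz give (5).

Since $\|h_i-\chi_i'(W_i)V_i\|_2\le C\|V_i\|_4^2\le C\eta^2$, the first bound in (29) shows that linearizing $h$ costs $O(\eta^2\mathcal E)$. Finally, $\Phi\ge0$ implies $|G^1-G+G(\Phi^1-\Phi)|\le\frac12|\Phi^1-\Phi|^2$. With (24), this proves (6). $\square$

**Proof of Theorem 1.** Now $X$ is the identity, $\tilde h=0$ and $\nu=0$. We repeat the preceding proof with $\varepsilon=\|U\|_2$. Lemma A1 gives $\|d\|_{1,2}\preceq\varepsilon$, and interpolation gives $\|\nabla d\|_\infty\preceq\varepsilon^{1/3}$.

By (15), $\|g\|_{W^{1,4}}\preceq1$. We may therefore use $g$ itself in place of $g_\eta$, justifying the integration by parts in (26) by approximation. The resulting functional $L_\omega$ has norm $\preceq1$, and Lemma A1 gives $\|\nabla z_g\|_\infty\preceq1$.

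Suppose $\varepsilon\le\exp(-C_0R^{7/4})$ with $C_0$ large, so that $1/|\nabla u_t|\preceq1$. Then (22) gives $\|\rho^1-\rho\|_2\preceq\varepsilon$. Also

$$\|\operatorname{div}(d^2\xi_t)\|_{4/3}\preceq\|d\|_4\|\nabla d\|_2+\|d\|_4^2\preceq\varepsilon^2.$$

The remainders in (21), (24), (26) and (27) are thus all $\preceq\varepsilon^2$, and

$$|G(\omega+U)-G(\omega)-L_\omega U|\preceq\|U\|_2^2.$$

For larger $\varepsilon$ the same inequality holds because $1\preceq\varepsilon^2$.

Take $\omega=\tilde Y$, $U=Y-\tilde Y$ and $\mathcal L=L_\omega U$. Since $E\|U\|_{L^2}^8\le C\tau^4$, we obtain (8) with $\beta=2$ and $\kappa=1$. The theorem follows from (7). $\square$
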